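# A Higher-Order Sampling Algorithm for Non-negative Maximum Inner Product Search, Optimal among List Indexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms for Maximum Inner Product Search (MIPS) draw an item with probability proportional to its score. On non-negative data, $O(n/c)$ draws find a $c$-approximate answer among $n$ items. We ask how much further a larger index can go. Let $d$ be the dimension and suppose that $\Delta=d/\ln n\to\infty$. For arbitrary non-negative real vectors and any fixed $\rho>0$, we give an index of size $n^{1+\rho}$. When $d=n^{o(1)}$ and $c=\Delta^\gamma$ for fixed $0<\gamma<1/2$, its query time is $n$ to the power

$$\max\left\{\frac{1-2\gamma}{1-\gamma},\ 1-\frac{\rho\gamma}{1-2\gamma}\right\}+o(1).$$

For constant $c>1$ and $\ln d\le(\ln n)^{0.49}$, the exponent is $1-(1+o(1))\min\{1,\rho\}\ln c/\ln\Delta$. We prove that both exponents are optimal among *list indexes*. These may arrange the items into lists in any data-dependent way, and they choose which lists to read from the query and an $n/10$-bit summary of the data. The matching bounds extend to sparse vectors. The lower bounds use no complexity assumption, but they do not cover adaptive methods such as graph search.

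## 1 Introduction

In MIPS we store vectors $\mathbf h_1,\dots,\mathbf h_n\in\mathbb R^d$. A query $\mathbf w$ asks for an item attaining

$$\mathrm{OPT}(\mathbf w)=\max_j\mathbf w^T\mathbf h_j .$$

In the approximate problem, $c$-MIPS, any item with score at least $\mathrm{OPT}(\mathbf w)/c$ is accepted. Non-negative instances include term-weighted text retrieval, non-negative factor models and maximum set intersection.

The Sampling-MIPS algorithm of Ding, Yu and Hsieh (2019), which builds on Cohen and Lewis (1999), keeps one alias table per coordinate. On non-negative data it draws item $j$ in constant time, with probability proportional to $\mathbf w^T\mathbf h_j$. The unacceptable items have total score below $n\cdot\mathrm{OPT}/c$, so $O(n/c)$ draws suffice. This guarantee needs no assumption on norms or angles. However, it saves only a factor $c$ over a linear scan.

We study the best guarantee of this kind that a given amount of memory can buy. A natural attempt is to sample by the $k$-th power of the score, which leaves $n/c^k$ false candidates. There are three difficulties:

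1. The direct construction has $d^k$ tables, and the query must weigh all of them.
2. The best item may be nearly orthogonal to the query, and the entries may span many orders of magnitude.
3. A lower bound has to allow tables that depend on the whole database, as alias tables do.

We propose *Power-MIPS*. Up to logarithmic factors, each power of the score costs it a factor $d/c^2$ in space and in table lookups. A lifting step then replaces $d$ by roughly $d/\ln n$. Our results are as follows.

* **Upper bound.** Power-MIPS attains the exponents in the abstract, and their analogues for sparse vectors, in the parameter range of Assumption 1 (Theorem 2).
* **Matching lower bound.** In the same range no list index does better, even on Boolean vectors (Theorem 3). For dense vectors and $c=\Delta^\gamma$, memory therefore helps until the query exponent reaches $(1-2\gamma)/(1-\gamma)$. No polynomial amount of further memory lowers the exponent of a list index.
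* **Linear size.** If $\ln c+\ln\ln n=o(\ln d)$ and $d\le\sqrt n$, list indexes of size $O(nd)$ have cost $\Omega(n/c^{1+o(1)})$. Sampling-MIPS is thus essentially optimal among list indexes of its size (Corollary 1).

**Notations:** $H$ is the $n\times d$ matrix with rows $\mathbf h_j$ and entries $h_{jt}$. Rows have at most $s_h$ nonzero entries, and queries have at most $s_w$. The dense case is $s_h=s_w=d$. Inputs that meet these bounds are *admissible*. All vectors are non-negative, except in Corollary 2. Arithmetic operations have unit cost.

## 2 Related Work

### 2.1 Previous MIPS Algorithms

Hashing methods reduce MIPS to Euclidean search (Shrivastava and Li, 2014; Neyshabur and Srebro, 2015). The optimal hashing-based tradeoffs for Euclidean search are known (Andoni et al., 2017; see also Christiani, 2017). At polynomial space, their query exponent tends to one as the best cosine similarity tends to zero.

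Chen (2018) studied the all-pairs problem for $\omega(\ln n)\le d\le n^{o(1)}$. Using fast matrix multiplication, he obtained a deterministic $\Delta^\gamma$-approximation in time $n^{2-\Omega(\gamma)}$ for Boolean vectors, and he extended the algorithm to non-negative reals. He also showed that the Strong Exponential Time Hypothesis excludes truly subquadratic time for ratio $\Delta^{o(1)}$. His work identifies $\Delta$ as the natural parameter, but his algorithm needs the queries in a batch.

For $\gamma>1/2$, a fixed subset of $n^{o(1)}$ items already answers every query (Barvinok, 2014). We treat the range below this threshold.

### 2.2 Set similarity search

For Boolean vectors, coordinate-sampling hashing has worst-case exponent $1-\ln c/\ln d$ (see Ahle et al., 2016). The closest algorithms to ours are Chosen Path (Christiani and Pagh, 2017) and the supermajority filters of Ahle and Knudsen (2020). They work with prescribed set sizes and a prescribed threshold $\theta$.

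Filters of this kind pay about $s_h/\theta$ in space and $s_w/\theta$ in lookups per level. If $\theta/c\ge\max\{1,s_hs_w/d\}$, these factors are at most $d/c^2$. For such Boolean instances our cost per level is therefore not new. We obtain it for every non-negative real instance and prove that the resulting worst-case curve is optimal among list indexes.

### 2.3 Sampling-based approaches and lower bounds

Diamond sampling (Ballard et al., 2015) targets the square of the score. Several ingredients of Power-MIPS also have precedents.

* Column maxima are the first candidates of Greedy-MIPS (Yu et al., 2017).
* Axis-aligned ellipsoids give $\sqrt d$-type approximations in Goemans et al. (2009). Our anchor construction is a diagonal relative of greedy ellipsoid coresets (Kumar and Yıldırım, 2005).
* Daliri et al. (2024) use coordinated sampling by squared entries to sketch inner products.
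* Cartesian products of filters appear in Becker et al. (2016) and Christiani (2017).
* Polynomial lifting is used by Barvinok (2014) and Chen (2018).

Lower bounds from expansion and hypercontractivity were developed by Panigrahy et al. (2010), Andoni et al. (2017), and, for sets, Ahle and Knudsen (2020). In the list-of-points model of the last two papers, membership in a list is decided by a data-independent rule. Andoni and Razenshteyn (2016) allow data-dependent hash functions with short descriptions. Our argument follows this line, but it places no restriction on how the list contents are chosen.

## 3 Proposed Algorithm

Power-MIPS has a pre-processing phase and a query phase. Its parameters are the ratio $c>1$ and an integer $k\ge1$. We first delete the zero columns of $H$.

### 3.1 Anchors and rescaling

Every query begins by scoring a small multiset $\mathcal A$ of *anchor* items. The anchors also fix a scale $\sigma_t$ for each coordinate.

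**Algorithm 1** Choosing the anchors

1. For each $t$, put into $\mathcal A$ an item that maximizes $h_{jt}$.
2. Maintain $\sigma_t^2=\sum_{j\in\mathcal A}h_{jt}^2$, counting multiplicity.
3. While some $j$ has $\sum_t h_{jt}^2/\sigma_t^2>1$, add one copy of $j$ to $\mathcal A$.
4. Set $N=|\mathcal A|$, $R=N/c^2$ and $x_{jt}=h_{jt}/\sigma_t$.

Let $g$ be the best anchor score. We need to search further only if $\mathrm{OPT}>cg$. In that case the best item has two useful properties. No coordinate supplies more than a $1/c$ fraction of its score. Also, its cosine with the query after rescaling is at least $1/\sqrt R$. If $R\le1$ this case cannot occur, and we keep only the anchors.

### 3.2 Sampling by a power of the score

Suppose that $R>1$. For a threshold $\theta\ge cg$ with $\theta>0$, put $y_t=\sigma_tw_t/\theta$. Then $\mathbf y^T\mathbf x_j=\mathbf w^T\mathbf h_j/\theta$.

We want an item and a query, acting separately, to select a common coordinate $t$ with probability about $x_{jt}y_t$. With a shared uniform random number, they can obtain probability $\min\{\lambda x_{jt}^2,\ y_t^2/\lambda\}$ for any scale $\lambda$. This equals $x_{jt}y_t$ at $\lambda=y_t/x_{jt}$ and decays geometrically on both sides. They can therefore use all relevant scales at once. Set

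$$\Lambda=\{2^i:\ i\in\mathbb Z,\ 1/4\le2^i\le4R\},\qquad \kappa=4\ln(10k).$$

Draw independent uniform variables $U_{it\lambda}\in[0,1]$ for $i\le k$, $t\le d$ and $\lambda\in\Lambda$. Define

$$F_i(j)=\{(t,\lambda):U_{it\lambda}<\kappa\min(\lambda x_{jt}^2,\,1/c)\},$$

$$G_i(\theta)=\{(t,\lambda):U_{it\lambda}<\kappa\min(y_t^2/\lambda,\,1/c)\}.$$

**Algorithm 2** Query-independent pre-processing

1. Run Algorithm 1 and draw the variables $U_{it\lambda}$.
2. For each item $j$ and each $z\in F_1(j)\times\dots\times F_k(j)$, append $j$ to the list named $z$.
3. Store the nonempty lists in a hash table.

**Algorithm 3** Candidate screening and prediction

1. Score the anchors to obtain $g$. If $g=0$ or $R\le1$, return the best anchor.
2. Set $B=\lfloor10n(8\kappa/c)^k\rfloor+1$.
3. For each $\theta\in\{cg,2cg,4cg,\dots\}$ with $\theta\le\sqrt N g$, open the lists named by $G_1(\theta)\times\dots\times G_k(\theta)$. Score their entries, stopping after $B$ entries for this value of $\theta$.
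4. Return the best item scored.

### 3.3 Symmetric lifting

For an integer $m\ge1$, index new coordinates by the multi-indices $\mathbf e\in\mathbb Z_{\ge0}^d$ of total degree $m$. Set

$$h'_{j\mathbf e}=\prod_t h_{jt}^{e_t},\qquad w'_{\mathbf e}=\binom{m}{\mathbf e}\prod_t w_t^{e_t}.$$

The lifted vectors are non-negative, and $\mathbf w'^T\mathbf h'_j=(\mathbf w^T\mathbf h_j)^m$. Hence $c$-MIPS becomes $c^m$-MIPS. A vector with at most $s$ nonzero entries lifts to one with at most

$$\binom{s+m-1}{m}\le\left(\frac{e(s+m)}{m}\right)^m\tag{1}$$

nonzero entries. The full algorithm runs Algorithms 2 and 3 on the lifted instance.

## 4 Mathematical Analysis of Power-MIPS

We state the results here and prove them in Section 7.1.

### 4.1 Time and space

**Lemma 1.** *Algorithm 1 stops with $N=O(d\ln(2d))$, and $\|\mathbf x_j\|_2\le1$ for all $j$. For every query,*

$$w_th_{jt}\le g\ \text{ for all } j,t,\qquad \sum_t\sigma_t^2w_t^2\le Ng^2,\qquad \mathrm{OPT}\le\sqrt N\,g .$$

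**Lemma 2.** *Let $R>1$, $\theta\ge cg$ and $\theta>0$. For every $i$ and $j$:*

*(a) $E|F_i(j)|\le\kappa\min\{8R,\ |\Lambda|s_h/c\}$ and $E|G_i(\theta)|\le\kappa\min\{8R,\ |\Lambda|s_w/c\}$.*

*(b) $E|F_i(j)\cap G_i(\theta)|\le4\kappa\,\mathbf w^T\mathbf h_j/\theta$.*

*(c) If $\mathbf w^T\mathbf h_j\ge\theta$, then $P(F_i(j)\cap G_i(\theta)=\emptyset)\le1/(10k)$.*

The $k$ levels are independent. So item $j$ appears in the opened lists at most $(4\kappa\,\mathbf w^T\mathbf h_j/\theta)^k$ times in expectation. In this sense the algorithm samples by the $k$-th power of the score.

**Theorem 1.** *Let $a_0=\min\{s_h/c,\ d/c^2\}$ and $b_0=\min\{s_w/c,\ d/c^2\}$. Let $\ell=C\ln(2k)\ln(2d)$, where $C$ is a sufficiently large absolute constant. On every admissible non-negative input, Algorithms 2 and 3 solve $c$-MIPS with probability at least $4/5$. Up to factors polynomial in $d$ and $k$:*

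* *the expected space and pre-processing time are at most $n\,(1+(\ell a_0)^k)$;*
* *the expected query time is at most $1+(\ell b_0)^k+n(\ell/c)^k$.*

To describe the effect of lifting, define

$$a=\frac{\min\{s_h/c,\ d/c^2\}}{\ln n},\qquad b=\frac{\min\{s_w/c,\ d/c^2\}}{\ln n},\qquad \xi=\min\left\{\frac{\ln c}{\ln(cb)},\ \frac{\rho\ln c}{\ln a}\right\}.\tag{2}$$

**Assumption 1.** *The constants $\epsilon,\rho>0$ are fixed. As $n\to\infty$ we have $\Delta\to\infty$, $c\ge1+\epsilon$ and $a,b\ge\Delta^\epsilon$. In addition, one of the following holds:*

*(i) $c\ge\Delta^\epsilon$ and $\ln d=o(\ln n)$;*

*(ii) $\ln d\le(\ln n)^{0.49}$.*

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\eta\in(0,1)$. For large $n$, Power-MIPS solves non-negative $c$-MIPS with probability at least $2/3$. Its space and expected pre-processing time are at most $n^{1+\rho}$, and its expected query time is at most $n^{1-(1-\eta)\xi}$.*

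For dense vectors and $c=\Delta^\gamma$, we have $a=b=\Delta^{1-2\gamma}$. For dense vectors and constant $c$, both $\ln a$ and $\ln(cb)$ are $(1+o(1))\ln\Delta$. These cases give the two exponents in the abstract.

### 4.2 Optimality among list indexes

As in near neighbor search, we state the lower bound for a threshold version of the problem.

**Definition 1.** *A list index of size $S$ and cost $Q\ge1$ for ratio $c$ consists of two procedures. They share random bits and have unlimited computing power.*

* *Pre-processing maps $H$ to $S$ lists of items, of total length at most $S$, and to a summary of $\lfloor n/10\rfloor$ bits.*
* *The query procedure sees $\mathbf w$, a threshold $\theta>0$ and the summary. It chooses a set of lists to open. It pays one unit for each opened list, and one unit for each entry of these lists with score below $\theta/c$.*

*For every admissible $(H,\mathbf w)$ and every $\theta$, the expected payment is at most $Q$. If $\mathrm{OPT}(\mathbf w)\ge\theta$, then with probability at least $2/3$ an opened list contains an item with score at least $\theta/c$.*

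A method that solves $c$-MIPS by choosing lists in this way and reading them in full is a list index that ignores $\theta$. The model includes locality-sensitive hashing and filtering. It also includes alias tables, fixed prefixes of sorted coordinate lists, and learned partitions, provided that the information used to choose among them fits in the summary.

Power-MIPS with a given threshold is a list index with the bounds of Theorem 2 when the entries of $H$ have $n^{o(1)}$ bits. We check this in the proof of that theorem.

The lower bound rests on two lemmas. The first converts a correlation inequality into a bound on list indexes.

**Lemma 3.** *Let $(\mathbf h,\mathbf w)$ be a random pair with finite support, and let $\alpha,\beta\in(0,1)$. Suppose that*

$$E[f(\mathbf h)f'(\mathbf w)]\le\|f\|_{1/\alpha}\|f'\|_{1/\beta}\quad\text{for all } f,f'\ge0,\tag{3}$$

*where the norms are taken under the marginal laws. Let $\tilde{\mathbf w}$ be a copy of $\mathbf w$ independent of $\mathbf h$. Suppose that for some $\theta>0$, each of the following events has probability at most $1/(100nS)$:*

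* *$\mathbf h$ is inadmissible;*
* *$\mathbf w$ is inadmissible;*
* *$\mathbf w^T\mathbf h<\theta$;*
* *$\tilde{\mathbf w}^T\mathbf h\ge\theta/c$.*

*Then every list index of size $S$ and cost $Q$ satisfies $S^{1-\beta}Q^\beta\ge n^\alpha/80$.*

The second lemma supplies (3) for a sparse random set contained in a denser one.

**Lemma 4.** *Let $c_0>1$ and $r>K\ge10$. Let $X\le Y$ be random bits with $P(Y=1)=1/c_0$ and $P(X=1\mid Y=1)=1/r$. Suppose that*

$$p=1+\frac{\ln c_0}{\ln(r/K)},\qquad p\le q\le\frac{K(p-1)}{5(p+1)}.$$

*If the coordinates of $(\mathbf X,\mathbf Y)$ are independent copies of $(X,Y)$, then for all $f,f'\ge0$,*

$$E[f(\mathbf X)f'(\mathbf Y)]\le\|f\|_p\,\|f'\|_{q/(q-1)} .$$

**Theorem 3.** *Suppose that Assumption 1 holds, and fix $\eta>0$. For large $n$, every list index of size at most $n^{1+\rho}$ for ratio $c$ has cost at least $n^{1-(1+\eta)\xi}$. This holds even if the index only has to handle admissible vectors in $\{0,1\}^d$.*

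The two terms of $\xi$ have different causes. Small items contained in a large query limit the query time, whatever polynomial space is available. A small query contained in a large item forces the index to store many copies of each item.

**Corollary 1.** *Consider dense inputs with $c>1$, $\ln c+\ln\ln n=o(\ln d)$ and $d\le\sqrt n$. Every list index of size $O(nd)$ has cost $\Omega(n/c^{1+o(1)})$, even on Boolean vectors. On non-negative data with $n^{o(1)}$-bit entries, Sampling-MIPS with every drawn item scored is a list index of size $O(nd)$ and cost $O(n/c)$.*

Non-negativity is essential. The next statement carries the Hamming-space bound of Andoni et al. (2017) over to our model.

**Corollary 2.** *Fix $\rho\ge0$ and suppose that $1<c=o(\sqrt\Delta)$. For vectors in $\{-1,1\}^d$, every list index of size at most $n^{1+\rho}$ has cost $\Omega(n^{1-O(c/\sqrt\Delta)})$.*

## 5 Comparison of Exponents

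We report no experiments. Table 1 evaluates the worst-case query exponents for dense vectors with $(\ln n)^{\omega(1)}\le d\le n^{o(1)}$ and $c=\Delta^\gamma$. The last three rows are optimal among list indexes.

**Table 1:** Exponent of $n$ in the query cost.

| Method and input | $\gamma=0.1$ | $\gamma=0.25$ | $\gamma=0.4$ |
|---|---|---|---|
| Sampling-MIPS, non-negative | 1 | 1 | 1 |
| Coordinate-sampling hashing, Boolean | 0.900 | 0.750 | 0.600 |
| Power-MIPS, non-negative, size $n^{1.25}$ | 0.969 | 0.875 | 0.500 |
| Power-MIPS, non-negative, best polynomial size | 0.889 | 0.667 | 0.333 |
| Linear scan, signed (any polynomial size allowed) | 1 | 1 | 1 |

## 6 Conclusion

Under Assumption 1, formula (2) gives the worst-case tradeoff among approximation, space and query cost for non-negative MIPS with list indexes. It is attained by a greedy choice of anchors followed by coordinated sampling at all scales.

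The lower-order factors in Theorem 2 may be large at practical sizes. We also leave open whether adaptive or algebraic data structures can beat the curve.

## 7 Supplementary Materials

### 7.1 Proofs

#### 7.1.1 Proof of Lemma 1

Let $m_t=\max_jh_{jt}>0$, and consider the potential $\Phi=\prod_t\sigma_t^2/m_t^2$. After step 1 we have $\Phi\ge1$. Adding item $j$ in step 3 multiplies $\Phi$ by

$$\prod_t\left(1+\frac{h_{jt}^2}{\sigma_t^2}\right)\ge1+\sum_t\frac{h_{jt}^2}{\sigma_t^2}>2 .$$

At all times $\Phi\le|\mathcal A|^d$. Hence $2^{|\mathcal A|-d}\le|\mathcal A|^d$, and the loop stops with $N=O(d\ln(2d))$. The stopping condition gives $\|\mathbf x_j\|_2\le1$.

The anchor that maximizes column $t$ has score at least $w_tm_t$, so $w_th_{jt}\le g$. By non-negativity,

$$\sum_t\sigma_t^2w_t^2=\sum_{j\in\mathcal A}\sum_tw_t^2h_{jt}^2\le\sum_{j\in\mathcal A}(\mathbf w^T\mathbf h_j)^2\le Ng^2 .$$

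Finally, the Cauchy–Schwarz inequality gives $\mathbf w^T\mathbf h_j=\sum_t\sigma_tw_tx_{jt}\le\sqrt N g$. □

#### 7.1.2 Proof of Lemma 2

Write $\mathbf x=\mathbf x_j$. By Lemma 1 and $\theta\ge cg$,

$$\|\mathbf x\|_2^2\le1,\qquad\|\mathbf y\|_2^2\le R,\qquad x_ty_t\le1/c .\tag{4}$$

(a) We have $\sum_{\lambda\in\Lambda}\lambda\le8R$ and $\sum_{\lambda\in\Lambda}1/\lambda\le8$. Together with (4), this bounds both expectations by $8\kappa R$. Moreover, a pair $(t,\lambda)$ is selected with probability at most $\kappa/c$, and only if $t$ is in the support of the vector. This gives the other two bounds.

(b) The pair $(t,\lambda)$ lies in both sets with probability $\min\{1,\kappa\pi_{t\lambda}\}$, where

$$\pi_{t\lambda}=\min\{\lambda x_t^2,\ y_t^2/\lambda,\ 1/c\}.$$

This vanishes if $x_ty_t=0$. Otherwise, summing two geometric series gives

$$\sum_\lambda\pi_{t\lambda}\le\sum_{\lambda\le y_t/x_t}\lambda x_t^2+\sum_{\lambda>y_t/x_t}\frac{y_t^2}{\lambda}\le4x_ty_t .$$

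Now sum over $t$.

(c) Here $\mathbf x^T\mathbf y\ge1$. Consider the coordinates with $x_ty_t>0$. Those with $y_t/x_t<1/4$ contribute at most $\|\mathbf x\|_2^2/4\le1/4$ to $\mathbf x^T\mathbf y$. Those with $y_t/x_t>4R$ contribute at most $\|\mathbf y\|_2^2/(4R)\le1/4$. So the remaining coordinates contribute at least $1/2$.

For each remaining $t$, let $\lambda$ be the largest power of two not exceeding $y_t/x_t$. Then $\lambda\in\Lambda$, and by (4),

$$x_ty_t/2\le\lambda x_t^2\le x_ty_t\le\min\{y_t^2/\lambda,\ 1/c\}.$$

Thus $\pi_{t\lambda}\ge x_ty_t/2$, and $\sum_{t,\lambda}\pi_{t\lambda}\ge1/4$. By independence, the intersection is empty with probability at most $e^{-\kappa/4}=1/(10k)$. □

#### 7.1.3 Proof of Theorem 1

If $\mathrm{OPT}\le cg$, the best anchor is acceptable. By Lemma 1, this covers the cases $g=0$ and $R\le1$. Otherwise $cg<\mathrm{OPT}\le\sqrt Ng$, so Algorithm 3 tries a threshold with $\theta\le\mathrm{OPT}<2\theta$. Fix this threshold.

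By Lemma 2(c) and a union bound over the levels, an optimal item belongs to a list named by $G_1(\theta)\times\dots\times G_k(\theta)$ with probability at least $9/10$.

An unacceptable item has score below $2\theta/c$. By Lemma 2(b) and independence of the levels, these lists hold at most $n(8\kappa/c)^k$ unacceptable entries in expectation. By Markov's inequality, they hold fewer than $B$ with probability at least $9/10$.

Suppose that both events occur. If the scan stops after $B$ entries, one of them is acceptable. If it exhausts the lists, it meets the optimal item. So the algorithm succeeds with probability at least $4/5$.

For the costs, Lemma 1 gives $R=O(d\ln(2d)/c^2)$ and $|\Lambda|=O(\ln(2d))$. For large $C$, Lemma 2(a) therefore gives $E|F_i(j)|\le\ell a_0$ and $E|G_i(\theta)|\le\ell b_0$, and also $8\kappa\le\ell$. In expectation, each item is stored at most $(\ell a_0)^k$ times, and each threshold opens at most $(\ell b_0)^k$ lists.

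There are $O(\ln(2d))$ thresholds. Choosing the anchors takes $O(ndN)$ time. Forming a set, looking up a name and scoring an entry each take expected time polynomial in $d$ and $k$. □

#### 7.1.4 Proof of Theorem 2

Write $L=\ln n$ and $\Xi=L\ln c/\ln\Delta$. Assumption 1 gives $c\le\Delta$. It also shows that $\ln a$, $\ln b$ and $\ln(cb)$ are all $\Theta(\ln\Delta)$. Hence $\xi L=\Theta(\Xi)$. In case (i), $\Xi\ge\epsilon L$, and in case (ii), $\Xi=\Omega(L^{0.51})$. In both cases $\ln d=o(\Xi)$, and $\Gamma:=\Xi/\ln\Delta\to\infty$.

*Choice of parameters.* Set

$$\delta=\frac1{\min\{\sqrt\Gamma,\ \ln\Delta\}},\qquad m=\lceil\delta\Gamma\rceil,\qquad k=\left\lfloor\frac{(1-\eta/2)\,\xi L}{m\ln c}\right\rfloor .$$

Then $\delta\to0$ and $m\ge\sqrt\Gamma\to\infty$. Furthermore,

$$m\ln\Delta=o(\Xi),\qquad L/m=O(\ln^3\Delta),\qquad \ln\ln\Delta=o(m\ln c).\tag{5}$$

The first estimate follows from $m\ln\Delta\le\delta\Xi+\ln\Delta$. The second follows from $L/m\le\ln^2\Delta/(\delta\ln c)$. The third holds in case (i) because $\ln c\ge\epsilon\ln\Delta$, and in case (ii) because $m=\Omega(L^{0.01})$.

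It follows that $k\to\infty$, $k=O(\ln^2\Delta)$, and

$$km\ln c=(1-\eta/2-o(1))\,\xi L.$$

*The lifted instance.* Lift to degree $m$ and apply Theorem 1 with ratio $c^m$. Each $s\in\{s_h,s_w,d\}$ is at least $L$. By (1) and (5), its lifted counterpart is at most $\big((s/L)\Delta^{o(1)}\big)^m$. The lifted instance therefore has

$$a_0\le a^{(1+o(1))m},\qquad b_0\le b^{(1+o(1))m}.$$

Its dimension has logarithm $O(m\ln\Delta)=o(\Xi)$. So the polynomial factors in Theorem 1, and the cost of lifting one vector, are $e^{o(\Xi)}=n^{o(\xi)}$. Also,

$$\ln\ell=O(\ln m+\ln\ln\Delta)=o(m\ln c),$$

which gives $\ell^k=n^{o(\xi)}$.

*Space.* By (2), $\xi\ln a/\ln c\le\rho$. The expected space and pre-processing time are thus at most $n^{1+(1-\eta/2)\rho+o(1)}$. The number of list entries can be computed from the sizes $|F_i(j)|$ before the lists are built. If it exceeds ten times our bound on its expectation, we leave the lists empty. The space bound then always holds, and the success probability is at least $4/5-1/10>2/3$.

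*Time.* By (2), $\xi\ln b/\ln c\le1-\xi$. So the expected number of lookups is at most $n^{1-\xi+o(\xi)}$. The number of entries scored is at most

$$n^{1+o(\xi)}c^{-mk}=n^{1-(1-\eta/2-o(1))\xi}.$$

For large $n$, the total expected time is at most $n^{1-(1-\eta)\xi}$.

*Power-MIPS as a list index.* Let $S=\lfloor n^{1+\rho}\rfloor$. One list holds the anchors, and a shared random function maps the names $z$ to the other $S-1$ lists. Each opened name brings in at most two entries with other names, in expectation.

The summary consists of the original rows of the $n^{o(1)}$ anchors. These determine the scales and $g$. They fit in $n/10$ bits when the entries have $n^{o(1)}$ bits.

Now work in the lifted instance, and let $\theta$ and $c$ denote its threshold and ratio. If $\theta\le cg$ or $R\le1$, we open the anchor list. By Lemma 1, this is correct whenever $\mathrm{OPT}\ge\theta$. Otherwise we open the lists named by $G_1(\theta)\times\dots\times G_k(\theta)$. Lemma 2 and the estimates above give the required success probability and cost. □

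#### 7.1.5 Proof of Lemma 3

We may assume that inadmissible queries open no list, and that inadmissible databases produce empty lists and a fixed summary.

Draw $\mathbf h_1,\dots,\mathbf h_n$ independently from the law of $\mathbf h$. Choose $J$ uniformly from $\{1,\dots,n\}$, and draw $\mathbf w$ from its conditional law given $\mathbf h=\mathbf h_J$. Draw $\tilde{\mathbf w}$ independently of everything else. Both queries use the threshold $\theta$.

*Step 1: fixing the random bits.* The random bits and the summary determine the set $B_z$ of queries that open list $L_z$. Put $\nu_z=P(\tilde{\mathbf w}\in B_z)$ and

$$W=\sum_z(1+|L_z|)\,\nu_z .$$

Thus $W$ is the expected number of lists and entries met by $\tilde{\mathbf w}$. The number met is always at most $2S$. It equals the payment unless some item scores at least $\theta/c$. The probability that such an item exists, or that $H$ is inadmissible, is at most $2n/(100nS)$. Hence $EW\le Q+0.04\le2Q$, and $P(W>20Q)\le0.1$.

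Given $J$, the query $\mathbf w$ is independent of $\mathbf h_j$ for $j\ne J$. So, except with probability $(2n+2)/(100nS)\le0.04$, the input is admissible, item $J$ scores at least $\theta$, and all other items score below $\theta/c$. Therefore

$$P(W\le20Q\text{ and }\mathbf w\text{ opens a list containing }J)\ge\tfrac23-0.14>\tfrac12 .\tag{6}$$

Fix the random bits so that (6) still holds.

*Step 2: one summary.* Fix a summary $\tau$. This fixes the sets $B_z$. Let $f_z(\mathbf h)=P(\mathbf w\in B_z\mid\mathbf h)$. By (3) and duality,

$$\|f_z\|_{1/(1-\alpha)}\le\nu_z^\beta .\tag{7}$$

Call list contents *feasible* if $\sum_z|L_z|\le S$ and $\sum_z(1+|L_z|)\nu_z\le20Q$. Feasibility does not depend on $H$. Define

$$V_\tau(H)=\max_{\text{feasible }(L_z)}\ \sum_{j=1}^n\min\Big\{1,\sum_{z:\,j\in L_z}f_z(\mathbf h_j)\Big\},$$

with $V_\tau=0$ if no contents are feasible. By (6), $E\max_\tau V_\tau\ge n/2$.

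Put $A=S^{1-\beta}(20Q)^\beta$. For feasible contents, Hölder's inequality gives

$$\sum_z|L_z|\nu_z^\beta\le A,\qquad\sum_z\nu_z^\beta\le A .$$

Lists with $\nu_z=0$ have $f_z=0$ almost surely, and we omit them. A second application of Hölder's inequality, with weights $\nu_z^\beta$, gives

$$\sum_z\sum_{j\in L_z}f_z(\mathbf h_j)\le A^\alpha\left(\sum_z\sum_{j=1}^n\nu_z^\beta\Big(\frac{f_z(\mathbf h_j)}{\nu_z^\beta}\Big)^{1/(1-\alpha)}\right)^{1-\alpha}.$$

The right side does not depend on the list contents. By (7), the expression in large parentheses has mean at most $nA$. Jensen's inequality then gives $EV_\tau\le An^{1-\alpha}$.

*Step 3: all summaries.* Changing one row of $H$ changes $V_\tau$ by at most one. The bounded differences inequality (McDiarmid, 1989) gives $Ee^{u(V_\tau-EV_\tau)}\le e^{u^2n/8}$ for all real $u$. There are at most $2^{n/10}$ summaries, so

$$E\max_\tau(V_\tau-EV_\tau)\le\inf_{u>0}\left(\frac{n\ln2}{10u}+\frac{un}{8}\right)=n\sqrt{\frac{\ln2}{20}}<\frac n4 .$$

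Thus $n/2\le An^{1-\alpha}+n/4$. This gives $A\ge n^\alpha/4$, and the lemma follows. □

#### 7.1.6 Proof of Lemma 4

Let $Tf=E[f(X)\mid Y]$. We show that $\|Tf\|_q\le\|f\|_p$ for one pair of bits. Since $p\le q$, Minkowski's inequality extends this bound to independent coordinates (Ahlswede and Gács, 1976). Hölder's inequality then gives the lemma.

By homogeneity and continuity, we may take $f(0)=1$ and $f(1)=1+y$ with $y\ge-1$. Put $z=y/r$ and $\pi=1/c_0=(K/r)^{p-1}$. Then $Tf$ equals $1+z$ with probability $\pi$, and equals $1$ otherwise. Also,

$$\|f\|_p^p=1+\frac\pi r\big((1+y)^p-1\big).\tag{8}$$

*Case 1: $z\ge4/K$.* Since $K\ge10$, we have $e(1+z)\le Kz$. Using $p\le e^{p-1}$,

$$(1+z)^p-1\le pz(1+z)^{p-1}\le z(Kz)^{p-1}=\frac\pi r\,y^p\le\frac\pi r\big((1+y)^p-1\big).$$

Since $\|Tf\|_q\le1+z$, the claim follows from (8).

*Case 2: $z<4/K$.* Since $q\le K/5$, we have $qz<1$. Hence $(1+z)^q\le e^{qz}\le1+qz+q^2z^2$. By concavity of $x\mapsto x^{p/q}$,

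$$\|Tf\|_q^p\le1+\frac pq\,\pi\big((1+z)^q-1\big)\le1+\frac\pi r\Big(py+\frac{pq\,y^2}{r}\Big).\tag{9}$$

On the other hand, Taylor's formula gives

$$(1+y)^p-1-py=p(p-1)y^2\int_0^1(1-u)(1+uy)^{p-2}\,du .$$

If $y\ge0$, then $(1+uy)^{p-2}\ge1/(1+y)$, and the integral is at least $1/(2(1+y))$. If $y<0$, then $(1+uy)^{p-2}\ge(1-u)^{p-1}$, and the integral is at least $1/(p+1)$.

Since $1+\max\{y,0\}\le5r/K$, the integral is at least $K/(5r(p+1))$ in both cases. The upper bound on $q$ now gives

$$(1+y)^p-1\ge py+\frac{pq\,y^2}{r}.$$

Comparing (8) with (9) finishes the proof. □

#### 7.1.7 Proof of Theorem 3

*The hard pair.* Take $\zeta\in(0,1)$ and an integer $d_0\le d$. Set

$$c_0=c\,\frac{1+\zeta}{1-\zeta},\qquad M=\frac{3c_0\ln(100nS)}{\zeta^2},\qquad r=\frac{d_0}{c_0M},\qquad\theta=(1-\zeta)M .\tag{10}$$

Suppose that $r>1$. Let $(\mathbf X,\mathbf Y)$ have $d_0$ independent coordinates as in Lemma 4, padded with zeros to dimension $d$.

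The numbers of ones in $\mathbf X$ and $\mathbf Y$ are binomial, with means $M$ and $Mr$. The score $\mathbf X^T\mathbf Y$ equals the number of ones in $\mathbf X$. If the two vectors are instead drawn independently, their score is binomial with mean $M/c_0$. Note that $\theta/c=(1+\zeta)M/c_0$.

By Chernoff bounds, each of the following events has probability at most $e^{-\zeta^2M/(3c_0)}=1/(100nS)$:

* $\mathbf X$ has more than $2M$ ones;
* $\mathbf Y$ has more than $2Mr$ ones;
* $\mathbf X^T\mathbf Y<\theta$;
* independently drawn vectors score at least $\theta/c$.

Now take $S=\lfloor n^{1+\rho}\rfloor$, $\zeta=1/\ln\Delta$ and $K=\ln^3\Delta$. Then $\ln c_0=(1+o(1))\ln c$ and $M=\Theta(c\ln n\ln^2\Delta)$. Since $a,b\ge\Delta^\epsilon$, we have $2M\le\min\{s_h,s_w\}$ for large $n$.

Write $Q=n^{1-x}$. Whenever Lemma 3 applies, it gives

$$\beta x\le(1-\alpha)+(1-\beta)\rho+\frac{\ln80}{\ln n}.\tag{11}$$

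The last term is $o(\xi)$, because $\xi\ln n\to\infty$, as shown in the proof of Theorem 2.

*Small items inside a large query.* Take $d_0=\lfloor\min\{d,\ c_0s_w/2\}\rfloor$ and $(\mathbf h,\mathbf w)=(\mathbf X,\mathbf Y)$. Then $2Mr\le s_w$, so the probability conditions of Lemma 3 hold. Also $r=\Theta(b/\ln^2\Delta)$, which exceeds $K$ for large $n$.

In Lemma 4 we get

$$p-1=(1+o(1))\frac{\ln c}{\ln b}.$$

This quantity is $O(1)$ and $\Omega(1/\ln\Delta)$. Take $q=K(p-1)/(5(p+1))=\Omega(\ln^2\Delta)$. Then $q\ge p$ for large $n$, and $1/q=o(\xi)$.

Lemma 4 gives (3) with $\alpha=1/p$ and $\beta=1-1/q$. By (11),

$$x\le(1+o(1))\Big(1-\frac1p\Big)+o(\xi)=(1+o(1))\frac{\ln c}{\ln(cb)} .$$

*A small query inside large items.* Take $d_0=\lfloor\min\{d,\ c_0s_h/2\}\rfloor$ and $(\mathbf h,\mathbf w)=(\mathbf Y,\mathbf X)$. Now $2Mr\le s_h$ and $r=\Theta(a/\ln^2\Delta)$. Hence $p-1=(1+o(1))\ln c/\ln a$.

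Choose $q$ by the same formula. Then (3) holds with $\alpha=1-1/q$ and $\beta=1/p$. By (11),

$$x\le(p-1)\rho+o(\xi)=(1+o(1))\frac{\rho\ln c}{\ln a} .$$

The index must handle both distributions, so $x\le(1+o(1))\xi$. □

#### 7.1.8 Proof of Corollary 1

Use (10) with $\zeta=1/3$ and $d_0=d$, and take $(\mathbf h,\mathbf w)=(\mathbf Y,\mathbf X)$. Then $c_0=2c$ and $r=\Theta(d/(c^2\ln n))$. Put $K=30\ln n\ln d$ and $q=\ln n$.

The hypotheses give $\ln(r/K)=(1-o(1))\ln d$. Hence

$$p-1=(1+o(1))\frac{\ln(2c)}{\ln d}=o(1),\qquad p-1\ge\frac{\ln2}{\ln d}.$$

For large $n$ we have $p\le2\le q$ and $K(p-1)/(5(p+1))\ge2\ln2\cdot\ln n\ge q$. So Lemma 4 applies.

Apply Lemma 3 with $\alpha=1-1/q$ and $\beta=1/p$, and raise its conclusion to the power $p$. This gives

$$Q\ge80^{-p}\,n^{1-p/q}\,(n/S)^{p-1}.$$

Here $n^{-p/q}=e^{-p}$ and $(S/n)^{p-1}\le(2c)^{1+o(1)}$, which proves the lower bound.

For the upper bound, treat each slot of an alias table as a list of at most two items. The total length is at most $2nd$. The slot visited by a draw depends only on $\mathbf w$, the random bits and the $d$ column sums, and these sums fit in the summary.

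If $\mathrm{OPT}>0$, each draw has score at least $\mathrm{OPT}/c$ with probability at least $1/(1+n/c)$. So $\lceil2(1+n/c)\rceil$ draws succeed with probability at least $1-e^{-2}>2/3$. □

#### 7.1.9 Proof of Corollary 2

Let $S=\lfloor n^{1+\rho}\rfloor$, and put

$$\varrho=c\sqrt{8\ln(100nS)/d}=O(c/\sqrt\Delta)=o(1),\qquad\theta=\varrho d/2.$$

Let the pairs $(h_t,w_t)$ be independent, each consisting of two uniform signs with correlation $\varrho$. By Hoeffding's inequality, the two score events in Lemma 3 each have probability at most $e^{-\varrho^2d/(8c^2)}=1/(100nS)$. The proof of that lemma does not use non-negativity of the vectors.

The two-function hypercontractivity theorem (O'Donnell, 2014) states that

$$E[f(\mathbf h)f'(\mathbf w)]\le\|f\|_{1+\varrho}\|f'\|_{1+\varrho}.$$

Lemma 3 with $\alpha=\beta=1/(1+\varrho)$ gives $S^\varrho Q\ge n/80^{1+\varrho}$. Hence $Q=\Omega(n^{1-(1+\rho)\varrho})$. □

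### 7.2 Extension to Maximum All-pair Dot-product (MAD) Search

In MAD search we receive two sets of $n$ vectors and seek the pair, one vector from each set, with the largest inner product.

**Corollary 3.** *Fix $0<\gamma<1/2$ and $\eta\in(0,1)$. Suppose that $\Delta\to\infty$ and $d=n^{o(1)}$. For non-negative vectors, a $\Delta^\gamma$-approximate pair can be found with probability at least $2/3$ in expected time $O(n^{2-\gamma/(1-\gamma)+\eta})$, without fast matrix multiplication.*

*Proof.* Apply Theorem 2 to one of the sets, with $c=\Delta^\gamma$ and $\rho=(1-2\gamma)/(1-\gamma)$. Both terms in the definition of $\xi$ equal $\gamma/(1-\gamma)$, and $1+\rho=2-\xi$. Query the index with every vector of the other set, and keep the best pair found. The expected total time is $O(n^{2-\xi}+n^{2-(1-\eta)\xi})$. It suffices that the query belonging to one fixed optimal pair succeeds, which happens with probability at least $2/3$. □
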